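\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Example}{Example}

\newcommand{\head}[1]{\vspace{.1cm}\noindent{\em #1} }
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hG}{\widehat G}
\newcommand{\hC}{\widehat C}
\newcommand{\lto}{\rightsquigarrow}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}

\title{Structural Averaged Controllability of Linear Ensemble Systems with Prescribed Parameter Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
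We study multi-input linear ensemble systems with $n$ states whose parameter has independent components, each with at least $n$ points in its support. Besides a sparsity pattern, we prescribe the components on which each entry may depend. When this dependence is gap-free, a condition on the walks of the graph, we prove that structural averaged controllability is equivalent to accessibility together with structural target controllability of an explicit parameter-free system. The known single- and multi-input characterizations are special cases. They turn out to hold for ensembles of only $n$ systems, and also when each entry depends only on two independent parameters attached to the endpoints of its edge. Other forms of dependence lead to different matching and flow criteria.
\end{abstract}

\section{Introduction}
This paper concerns structural averaged controllability, a notion due to Gharesifard and Chen~\cite{GC}. A family of linear systems, indexed by a parameter and sharing one sparsity pattern, is driven by a common input. One asks whether the free entries can be chosen, as functions of the parameter, so that the average state can be steered at will. We study this question when the parameter has several independent components and each entry may depend on only some of them. The setting is made precise in Subsection~\ref{ssec:formulation}.

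A given ensemble is averaged controllable exactly when it passes a rank test of Zuazua~\cite{Zuazua}. If nothing depends on the parameter, this is Kalman's test, and the structural question is answered by Lin's theorem~\cite{Lin,SP}. Strictly more patterns qualify once the entries may vary~\cite{GC}. The decisive object is then the {\em core} of the graph, formed by the nodes that cannot be reached from a cycle. Chen and Gharesifard~\cite{CG} proved that an accessible single-input pattern is structurally averaged controllable if and only if its core has a directed spanning path, provided that the support of the measure contains an open subset of a manifold. Neshaei Moghaddam, Chen, and Gharesifard~\cite{NCG} recently settled the multi-input case, for measurable entries and measures that are absolutely continuous on such an open set. There, the spanning path is replaced by a matching of the core nodes to pairs consisting of an input and a walk length. These two papers are the closest to the present one.

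Both characterizations let every entry depend on the whole parameter, so that the weights of distant edges may be correlated in any way. In a network, uncertainty often arises separately in individual nodes or links, and some weights do not vary at all. The constructions of~\cite{CG,NCG} are then unavailable and, as we will see, their criteria may fail.

We therefore attach to each edge the set of components on which its weight may depend. We allow any number of inputs, and assume of each component only that its support has at least $n$ points, where $n$ is the state dimension. Our main result, Theorem~\ref{thm:main}, covers the {\em gap-free} dependence patterns, which include the setting of~\cite{CG,NCG}. It says that averaging has exactly two structural effects. Certain nodes, called {\em persistent}, behave as additional inputs, and correlated walks behave as additional delay lines. The problem thereby becomes one of target controllability for a single structured system.

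We draw three consequences. First, the criterion of~\cite{CG,NCG} holds as soon as consecutive edges share a parameter, and it holds for finite ensembles; the required number $n$ of support points cannot be lowered to $n-2$. Second, we obtain explicit graph criteria for all sixteen models built from a global parameter and parameters attached to the tail, the head, and the edge itself, and for layered networks in which an arbitrary set of nodes is uncertain. Third, we show that target controllability cannot be avoided in the general criterion, since every accessible acyclic instance of it occurs. For patterns that are not gap-free we do not have a graph criterion. For these we prove that the answer is independent of the measures and that, in an accessible graph, persistent nodes are never an obstruction (Theorem~\ref{thm:general}).

Persistence is modeled on the definition of the core in~\cite{CG}, and Lemma~\ref{lem:assign} plays the role of the value-assignment theorem~\cite[Theorem~3.1]{NCG}. The proofs also borrow three classical devices: Boolean cumulants~\cite{SW}, the use of arbitrary linear functionals as expectations~\cite{RT}, and the linear independence of products of power sums~\cite{Mac}.

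Section~\ref{sec:main} contains the formulation and the results, Section~\ref{sec:proofs} the proofs, and Section~\ref{sec:concl} the conclusions.

\vspace{.1cm}
\noindent{\bf Notations.} The following conventions are used throughout.

\head{Graphs.} Digraphs may have self-loops but no multiple edges. The edge $uv$ leaves its {\em tail} $u$ and enters its {\em head} $v$. For a node set $S$, let $N_{\rm in}(S)$ and $N_{\rm out}(S)$ be the sets of in- and out-neighbors of nodes of $S$; they may meet $S$.

A {\em walk} is a nonempty sequence of edges $\tau=e_1\cdots e_k$ in which the head of each edge is the tail of the next. Its length is $\ell(\tau)=k$, and its {\em suffixes} are the walks $e_t\cdots e_k$. A {\em path} is a walk that repeats no node. Self-loops count as cycles, and $V_{\rm cyc}$ is the set of nodes on cycles. An edge $e'$ {\em precedes} $e$ if some walk of length at least two starts with $e'$ and ends with $e$. This relation is transitive, and $e$ precedes itself if and only if it lies on a cycle.

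\head{Miscellanies.} For a matrix $X$ with rows indexed by nodes, $X|_I$ consists of the rows in $I$. The rank of a matrix with infinitely many columns is the dimension of their span. For a polynomial $\pi$ in $w$, $\ord\pi$ is the least exponent occurring in it, with $\ord 0=\infty$. The unit row vectors of length $m$ are $\varepsilon_1,\dots,\varepsilon_m$.

\section{Problem Formulation and Main Result}\label{sec:main}
\subsection{Problem formulation}\label{ssec:formulation}
For $l=1,\dots,r$, let $\mu_l$ be a Borel probability measure on a separable metric space $\Sigma_l$. Let $\Sigma:=\prod_l\Sigma_l$ and $\mu:=\bigotimes_l\mu_l$. We call the components $\sigma_l$ of $\sigma\in\Sigma$ the {\em parameters}. Consider the ensemble
\begin{equation}\label{eq:system}
\frac{\partial}{\partial t}x(t,\sigma)=A(\sigma)x(t,\sigma)+B(\sigma)u(t),\qquad\sigma\in\Sigma,
\end{equation}
where $x(t,\sigma)\in\R^n$, $u(t)\in\R^m$, and $A$ and $B$ are bounded and continuous. Our standing assumption is that
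\begin{equation}\label{eq:support}
\text{the support of each $\mu_l$ contains at least $n$ points.}
\end{equation}
The measures of~\cite{CG,NCG} have infinite support and so satisfy it.

\begin{Definition}
The pair $(A,B)$ is {\bf averaged controllable} if, given $T>0$, $x^*\in\R^n$, and a bounded continuous $x(0,\cdot)$, some integrable input yields $\int_\Sigma x(T,\sigma)\,\rd\mu=x^*$.
\end{Definition}

We use the following test from~\cite{Zuazua}; see also~\cite[Lemma~2.2]{NCG}.

\begin{Lemma}\label{lem:zuazua}
The averages reachable at time $T>0$ from $x(0,\cdot)=0$ form the column space of
$$
C(A,B):=\left[\int_\Sigma B\,\rd\mu,\ \int_\Sigma AB\,\rd\mu,\ \int_\Sigma A^2B\,\rd\mu,\ \cdots\right].
$$
In particular, $(A,B)$ is averaged controllable if and only if $C(A,B)$ has rank $n$.
\end{Lemma}

This holds for any $\mu$: a vector $\xi$ is orthogonal to all reachable averages exactly when the entire function $t\mapsto\xi^\top\int e^{tA}B\,\rd\mu$ vanishes on $[0,T]$.

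A sparsity pattern is a digraph $G=(V,E)$ with state nodes $V_\alpha=\{\alpha_1,\dots,\alpha_n\}$ and input nodes $V_\beta=\{\beta_1,\dots,\beta_m\}$, in which no edge enters $V_\beta$. The edge $\alpha_j\alpha_i$ stands for the entry $a_{ij}$, and $\beta_j\alpha_i$ for $b_{ij}$. We write $a_e$ for the entry of the edge $e$ and call it the {\em weight} of $e$. The graph is {\bf accessible} if every state node is the end of a walk from an input.

\begin{Definition}
A {\bf dependence pattern} $D$ assigns to each edge $e$ a set $D(e)\subseteq\{1,\dots,r\}$. Let $\V(G,D)$ be the space of bounded continuous pairs $(A,B)$ in which each $a_e$ is a function of $(\sigma_l)_{l\in D(e)}$ alone and all other entries vanish. We call $(G,D)$ {\bf structurally averaged controllable} if $\V(G,D)$ contains an averaged controllable pair.
\end{Definition}

If $D(e)=\varnothing$, then $a_e$ is a freely chosen constant. Thus $D\equiv\varnothing$ is Lin's setting, while $r=1$ and $D\equiv\{1\}$ is that of~\cite{CG,NCG}. For $I\subseteq V_\alpha$, let
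$$
\rho_I(G,D):=\max_{(A,B)\in\V(G,D)}\rank C(A,B)|_I,\qquad\rho(G,D):=\rho_{V_\alpha}(G,D).
$$
Structural averaged controllability means that $\rho(G,D)=n$. The number $\rho_I(G,\varnothing)$ involves no measure: it is the generic rank of the rows $I$ of the Kalman matrix. If it equals $|I|$, then $I$ is {\bf structurally target controllable} in $G$.

\subsection{Main result}
Two edges $e'$ and $e$ {\em share a parameter} if $D(e')\cap D(e)\ne\varnothing$. We write $e'\lto e$ if, in addition, $e'$ precedes $e$. Thus $e\lto e$ means that $e$ lies on a cycle and $D(e)\neq\varnothing$.

\begin{Definition}\label{def:persistent}
An edge $e$ is {\bf persistent} if there are edges $e_0,\dots,e_q=e$, with $q\ge0$, such that
$$e_0\lto e_0\lto e_1\lto\cdots\lto e_q.$$
A state node is {\bf persistent} if a persistent edge enters it, and {\bf transient} otherwise. The sets of persistent and transient nodes are denoted by $P$ and $Q$.
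\end{Definition}

\begin{Definition}
A walk is {\bf linked} if every two consecutive edges of it share a parameter; a single edge is always linked. The pattern $D$ is {\bf gap-free} if, in every walk that ends at a transient node, no edge of the longest linked suffix shares a parameter with an edge occurring before that suffix.
\end{Definition}

A linked walk of length at least two that ends at a transient node has no edge on a cycle, since otherwise its last edge would be persistent. Consequently,
\begin{equation}\label{eq:paths}
\text{a linked walk ending in $Q$ is a single edge or a path,}
\end{equation}
and its length is at most $n$. The following graph is therefore of polynomial size.

\begin{Definition}
Let $\Lambda$ be the set of triples $(v,\alpha,k)$, with $v\in V$ and $\alpha\in Q$, such that $G$ has a linked walk of length $k$ from $v$ to $\alpha$. The {\bf delay graph} $\hG$ is obtained from the node set $V$ by adding, for each $(v,\alpha,k)\in\Lambda$, a {\bf line} of $k$ consecutive edges from $v$ to $\alpha$ through $k-1$ new nodes. The input nodes of $\hG$ are $V_\beta\cup P$. Its state nodes are those of $Q$ and the new ones.
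\end{Definition}

Our main result is the following.

\begin{Theorem}\label{thm:main}
Assume~\eqref{eq:support}, and let $D$ be gap-free. Then $(G,D)$ is structurally averaged controllable if and only if $G$ is accessible and $Q$ is structurally target controllable in $\hG$. More precisely, if $G$ is accessible, then
\begin{equation}\label{eq:main}
\rho(G,D)=|P|+\rho_Q(\hG,\varnothing).
\end{equation}
\end{Theorem}

Part of this needs no hypothesis on $D$.

\begin{Theorem}\label{thm:general}
Assume~\eqref{eq:support}, and let $D$ be arbitrary.
\begin{enumerate}
\item The numbers $\rho_I(G,D)$ do not depend on the spaces $(\Sigma_l,\mu_l)$, and do not change if bounded measurable weights are allowed.
\item If $G$ is accessible, then $\rho(G,D)=|P|+\rho_Q(G,D)$.
\end{enumerate}
\end{Theorem}

By item~1, one may take each $\Sigma_l$ to be an $n$-point set. Then~\eqref{eq:system} is a single system of order $n^{r+1}$, and the first $n^{r+1}$ blocks of $C(A,B)$ determine its rank. This gives a finite algebraic test for every pattern.

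We next turn Theorem~\ref{thm:main} into graph criteria. For $I\subseteq V_\alpha$, consider the conditions:
\begin{itemize}
\item[$\mathrm H(I)$:] $|N_{\rm in}(S)|\ge|S|$ for every $S\subseteq I$.
\item[$\mathrm M$:] The state nodes $\alpha$ of the core can be assigned distinct pairs $(\beta_j,k)$ so that $G$ has a walk of length $k$ from $\beta_j$ to $\alpha$.
\end{itemize}
Here the core consists of the nodes that neither lie on a cycle nor can be reached from one. For $R\subseteq V_\alpha$, let $D_R$ be the pattern with one parameter for each node of $R$, in which an edge depends on the parameters of those of its endpoints that lie in $R$.

\begin{Corollary}\label{cor:graph}
Assume~\eqref{eq:support}.
\begin{enumerate}
\item Suppose that every walk ending at a transient node is linked. Then $(G,D)$ is structurally averaged controllable if and only if $G$ is accessible and $\mathrm M$ holds.
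\item Suppose that no edge entering a transient node shares a parameter with an edge preceding it. Then $(G,D)$ is structurally averaged controllable if and only if $G$ is accessible and $\mathrm H(Q)$ holds.
\item The pattern $D_R$ is gap-free for all $G$ and $R$. Suppose that $V$ is partitioned into layers $V_0=V_\beta,V_1,\dots,V_h$, with every edge going from one layer to the next. Then $(G,D_R)$ is structurally averaged controllable if and only if, for each $k\ge1$, there are $|V_k|$ paths from distinct inputs to distinct nodes of $V_k$, no two of which meet outside $R$.
\end{enumerate}
\end{Corollary}

For $D\equiv\{1\}$, item~1 and Theorem~\ref{thm:general} give~\cite[Theorem~3.7]{NCG} under the weaker assumption~\eqref{eq:support}. If moreover $m=1$ and the core has $n^*\ge1$ state nodes, then $\mathrm M$ forces a walk of length at least $n^*$ in the acyclic core, which must be a spanning path. Conversely, a spanning path gives $\mathrm M$. This is~\cite[Theorem~1]{CG}, where accessibility is implicit.

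Now take one {\em global} parameter, one parameter for each node, and one for each edge, as in the representation of exchangeable arrays~\cite{Aldous}. A subset $\Theta$ of $\{\text{global},\text{tail},\text{head},\text{own}\}$ defines a pattern $D^\Theta$, in which every edge depends on the parameters named in $\Theta$.

\begin{Corollary}\label{cor:table}
Assume~\eqref{eq:support}. Then $(G,D^\Theta)$ is structurally averaged controllable if and only if $G$ is accessible and the condition in the table holds.
\begin{center}\normalfont
\begin{tabular}{l|l}
$\Theta$ & condition\\\hline
empty & $\mathrm H(V_\alpha)$\\
\{own\}, \{head\}, or \{head, own\} & $\mathrm H(V_\alpha- V_{\rm cyc})$\\
\{tail\} or \{tail, own\} & $\mathrm H(V_\alpha- N_{\rm out}(V_{\rm cyc}))$\\
contains global, or both tail and head & $\mathrm M$
\end{tabular}
\end{center}
\end{Corollary}

\begin{Example}\normalfont
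The four conditions are different. Consider the graphs with edge sets
\begin{align*}
E_1&=\{\beta_1\alpha_1,\ \alpha_1\alpha_2,\ \alpha_2\alpha_1,\ \alpha_1\alpha_3,\ \alpha_3\alpha_1\},\\
E_2&=\{\beta_1\alpha_1,\ \alpha_1\alpha_1,\ \alpha_1\alpha_2,\ \alpha_1\alpha_3\},\\
E_3&=\{\beta_1\alpha_1,\ \alpha_1\alpha_1,\ \alpha_1\alpha_2,\ \alpha_2\alpha_3,\ \alpha_2\alpha_4\}.
\end{align*}
The $i$th graph violates row $i$ of the table and satisfies row $i+1$.

Equip the third graph with $D_R$. For $R=\{\alpha_1\}$ we have $P=\{\alpha_1,\alpha_2\}$, and the only edges of $\hG$ are $\alpha_2\alpha_3$ and $\alpha_2\alpha_4$. Hence $\rho=2+1<4$. For $R=\{\alpha_1,\alpha_2\}$, every state node is persistent and $\rho=4$.\hfill$\square$
\end{Example}

\begin{Example}\normalfont
Neither hypothesis of Theorem~\ref{thm:main} can be dropped.

First, let $n\geq3$, let the edges be $\beta_1\alpha_1$ and $\alpha_1\alpha_i$ for $1\le i\le n$, and let $D\equiv\{1\}$. All state nodes are persistent. If $\mu$ consists of $n-2$ atoms $s$, however, the last $n-1$ rows of $C(A,B)$ lie in the span of the $n-2$ sequences $(0,1,a_{11}(s),a_{11}(s)^2,\dots)$. So $n$ cannot be replaced by $n-2$ in~\eqref{eq:support}.

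Second, let the edges be $\beta_1\alpha_1$, $\beta_2\alpha_1$, $\alpha_1\alpha_2$, $\alpha_2\alpha_3$, $\alpha_2\alpha_4$, with $D(\alpha_1\alpha_2)=\varnothing$ and $D=\{1\}$ elsewhere. This pattern has a gap. Here $\hG=G$, and $Q=V_\alpha$ is not structurally target controllable. Yet the weights $1,\varphi,1,1,\varphi$ give rank $4$ whenever $\varphi$ is nonconstant on the support of $\mu$, because the last two rows of the third block of $C(A,B)$ form the Gram matrix of $1$ and $\varphi$.\hfill$\square$
\end{Example}

We know of no general graph test for structural target controllability; see~\cite{MP} for this problem. The next result shows that a graph test for all the patterns $D_R$ would provide one for acyclic graphs.

\begin{Proposition}\label{prop:converse}
Let $H$ be an accessible acyclic sparsity pattern and $I$ a set of its state nodes. One can construct in polynomial time an acyclic $G$ and a set $R$ such that, under~\eqref{eq:support}, $(G,D_R)$ is structurally averaged controllable if and only if $I$ is structurally target controllable in $H$.
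\end{Proposition}

Finally, as in~\cite{Lin,CG}, the maximal rank is the typical one.

\begin{Proposition}
The pairs with $\rank C(A,B)=\rho(G,D)$ form an open and dense subset of $\V(G,D)$ in the uniform norm.
\end{Proposition}

\begin{proof}
Minors of $C(A,B)$ are continuous in the uniform norm, which gives openness. Fix a minor of order $\rho(G,D)$ that is nonzero at some pair. On the line through that pair and any other, the minor is a nonzero polynomial and has finitely many zeros. This gives density.
\end{proof}

\section{Analyses and Proofs}\label{sec:proofs}
Subsection~\ref{ssec:necessity} proves the upper bound in~\eqref{eq:main}, by showing that the transient rows of $C(A,B)$ obey the equations of the delay graph. The lower bound takes more work.

\head{Sketch of proof for sufficiency.} In Subsection~\ref{ssec:formal} we replace integration against each $\mu_l$ by an arbitrary linear functional, and show that this does not change the maximal rank. Without positivity, one can alter the averages along long walks while leaving all short walks untouched. Subsection~\ref{ssec:marking} does this and uses it to give the delay lines arbitrary weights. In Subsection~\ref{ssec:persistent} we choose an ensemble whose rows satisfy as few linear relations as possible. These relations are determined by the short walks, so they survive every alteration of the long ones. For each persistent node we find an alteration that is first felt at that node, which rules out the unwanted relations. Subsection~\ref{ssec:sufficiency} completes the proofs of the theorems, and Subsection~\ref{ssec:criteria} derives their consequences.\hfill$\square$

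\subsection{Proof of necessity}\label{ssec:necessity}
Fix $(A,B)\in\V(G,D)$. The {\em moment} of a walk $\tau=e_1\cdots e_k$ is $M(\tau):=\int a_{e_1}\cdots a_{e_k}\,\rd\mu$, and the empty sequence has moment $1$. Since $\mu$ is a product,
\begin{equation}\label{eq:factor}
M(\tau_1\tau_2)=M(\tau_1)M(\tau_2)
\end{equation}
whenever no edge of $\tau_1$ shares a parameter with an edge of $\tau_2$. We attach to each node a row of $m$ formal power series in $w$:
\begin{equation}\label{eq:rows}
c_{\beta_j}:=\varepsilon_j,\qquad
c_{\alpha}:=\sum_{j=1}^m\ \sum_{\tau\text{ from }\beta_j\text{ to }\alpha}M(\tau)\,w^{\ell(\tau)}\varepsilon_j\quad\text{for }\alpha\in V_\alpha.
\end{equation}
The coefficient of $w^k$ in $c_{\alpha_i}$ is the $i$th row of $\int A^{k-1}B\,\rd\mu$. Hence $\rank C(A,B)|_I$ is the dimension of the real span of $\{c_\alpha\}_{\alpha\in I}$. We write $c_I$ for the matrix with these rows. A node that no input reaches has $c_\alpha=0$, so accessibility is necessary.

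Define the Boolean cumulants $\kappa(\tau)$ of walks recursively by
\begin{equation}\label{eq:cumulant}
M(\tau)=\sum_{\tau=\tau'\tau''}M(\tau')\,\kappa(\tau''),
\end{equation}
where $\tau''$ runs over the suffixes of $\tau$, and $\tau'$ may be empty. Thus $\kappa(\tau)$ equals $M(\tau)$ plus a polynomial in the moments of shorter walks.

\begin{Lemma}\label{lem:cumulant}
Let $D$ be gap-free. If $\tau$ ends at a transient node and is not linked, then $\kappa(\tau)=0$.
\end{Lemma}

\begin{proof}
We use induction on $\ell(\tau)$. Write $\tau=\tau_1\tau_2$, where $\tau_2$ is the longest linked suffix; then $\tau_1$ is nonempty. Proper suffixes of $\tau$ longer than $\tau_2$ are not linked, so their cumulants vanish by induction. No edge of $\tau_1$ shares a parameter with an edge of $\tau_2$. Therefore, by~\eqref{eq:factor} and~\eqref{eq:cumulant},
\begin{align*}
M(\tau)-\kappa(\tau)&=\sum_{\tau_2=\tau'\tau''}M(\tau_1\tau')\kappa(\tau'')
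=M(\tau_1)\sum_{\tau_2=\tau'\tau''}M(\tau')\kappa(\tau'')\\
&=M(\tau_1)M(\tau_2)=M(\tau).\qedhere
\end{align*}
\end{proof}

For $(v,\alpha,k)\in\Lambda$, let $\kappa_{v,\alpha,k}$ be the sum of $\kappa(\tau)$ over the linked walks of length $k$ from $v$ to $\alpha$. Define a $Q\times V$ polynomial matrix $\Gamma$ by
$$
\Gamma_{\alpha v}:=\sum_{k:\,(v,\alpha,k)\in\Lambda}\kappa_{v,\alpha,k}\,w^k .
$$
Its entries have degree at most $n$ and vanish at $w=0$. Let $\Gamma_\beta,\Gamma_P,\Gamma_Q$ be its column blocks for $V_\beta,P,Q$, and put
$$
\hC=[\hC_\beta,\hC_P]:=(\mathrm{Id}-\Gamma_Q)^{-1}[\Gamma_\beta,\Gamma_P].
$$
We write $\rank_\R\hC$ for the dimension of the real span of its rows.

Give the edges of $\hG$ constant weights whose product along each line $(v,\alpha,k)$ is $\kappa_{v,\alpha,k}$. A walk in $\hG$ from an input to $Q$ is a concatenation of whole lines. Expanding the inverse as a geometric series thus shows that the rows of $\hC$ are the series~\eqref{eq:rows} of the nodes of $Q$ in $\hG$. It follows that
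\begin{equation}\label{eq:hatrank}
\rho_Q(\hG,\varnothing)=\max\big\{\rank_\R\hC\ :\ (\kappa_{v,\alpha,k})\in\R^\Lambda\big\}.
\end{equation}

\begin{Proposition}\label{prop:upper}
If $D$ is gap-free, then every pair in $\V(G,D)$ satisfies
\begin{equation}\label{eq:closed}
c_Q=\hC_\beta+\hC_P\,c_P.
\end{equation}
Consequently, $\rho(G,D)\le|P|+\rho_Q(\hG,\varnothing)$.
\end{Proposition}

\begin{proof}
Let $\alpha\in Q$. Insert~\eqref{eq:cumulant} into~\eqref{eq:rows} and group the terms by the first node $v$ of $\tau''$. Note that $\tau'$ is empty exactly when $v$ is an input. By Lemma~\ref{lem:cumulant}, we obtain $c_\alpha=\sum_{v\in V}\Gamma_{\alpha v}c_v$. Solving for $c_Q$ gives~\eqref{eq:closed}. Every real linear relation among the rows of $\hC$ therefore holds among the rows of $c_Q$, and the bound follows from~\eqref{eq:hatrank}.
\end{proof}

\subsection{Formal ensembles}\label{ssec:formal}

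\begin{Definition}
A {\bf formal ensemble} on $(G,D)$ consists of disjoint finite sets of commuting indeterminates $Y_1,\dots,Y_r$, linear functionals $L_l:\R[Y_l]\to\R$ with $L_l(1)=1$, and, for each edge $e$, a polynomial $p_e$ in the indeterminates $\bigcup_{l\in D(e)}Y_l$.
\end{Definition}

The $L_l$ need not be positive. Let $L$ be the linear functional determined by $L(q_1\cdots q_r)=\prod_lL_l(q_l)$ for $q_l\in\R[Y_l]$, and set $M(e_1\cdots e_k):=L(p_{e_1}\cdots p_{e_k})$. These moments define $c_v$, the matrix $C$, and $\hC$ as before. They satisfy~\eqref{eq:factor}, so Lemma~\ref{lem:cumulant} and~\eqref{eq:closed} remain valid.

\begin{Proposition}\label{prop:transfer}
Under~\eqref{eq:support}, $\rho_I(G,D)$ is the largest rank of $C|_I$ over all formal ensembles. It is also the largest rank over bounded measurable weights that respect $(G,D)$.
\end{Proposition}

\begin{proof}
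Continuous weights are measurable, so two implications suffice.

\head{From measurable to formal.} Suppose that a minor of $C(A,B)|_I$, taken from the first $K$ blocks, is nonzero. By H\"older's inequality, it is continuous in the weights with respect to the $\mathrm L^K(\mu)$ norm. Linear combinations of indicators of measurable rectangles are dense in $\mathrm L^K$ of a product space. We may therefore assume that each $a_e$ is a polynomial in indicators of subsets of the $\Sigma_l$ with $l\in D(e)$. Take an indeterminate for each indicator that occurs, and let $L_l$ be substitution followed by integration against $\mu_l$. This formal ensemble has the same moments.

\head{From formal to continuous.} Take a formal ensemble with a nonzero minor of $C|_I$. Keep the $p_e$ fixed, and regard the numbers $m_{l,\gamma}:=L_l(Y_l^\gamma)$, for multi-indices $\gamma\ne0$, as variables. For each $l$, every entry of $C$ has degree at most one in the group $(m_{l,\gamma})_\gamma$. The minor is thus a nonzero polynomial $\Delta$ of degree at most $n$ in each group.

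By~\eqref{eq:support}, there are continuous functions $\psi_{l,1},\dots,\psi_{l,n}:\Sigma_l\to[0,1]$ with disjoint supports and positive integrals. For vectors $\theta_{l,s}\in\R^{Y_l}$, substitute $Y_l=\sum_s\psi_{l,s}(\sigma_l)\theta_{l,s}$ in the $p_e$. This yields a pair in $\V(G,D)$. By Fubini's theorem, its minor is $\Delta$ evaluated at
\begin{equation}\label{eq:powersum}
m_{l,\gamma}=\sum_{s=1}^n\theta_{l,s}^{\gamma}\int_{\Sigma_l}\psi_{l,s}^{|\gamma|}\,\rd\mu_l .
\end{equation}
It remains to show that the result is a nonzero polynomial in the $\theta$'s.

We substitute one group at a time, treating all other variables as coefficients. Let $m_{l,\gamma_1}\cdots m_{l,\gamma_h}$ be a monomial of the largest degree $h\le n$ in group $l$ that has a nonzero coefficient. Each term of~\eqref{eq:powersum} involves exactly one index $s$. Hence the monomial $\theta_{l,1}^{\gamma_1}\cdots\theta_{l,h}^{\gamma_h}$, which involves $h$ indices, can only arise from a product of exactly $h$ factors, each contributing one index. That product must be $m_{l,\gamma_1}\cdots m_{l,\gamma_h}$. The new coefficient is a positive multiple of the old one, so the polynomial remains nonzero.
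\end{proof}

\subsection{Marked walks}\label{ssec:marking}
Let $f=(f_1,\dots,f_s)$, with $s\ge2$, be a list of edges in which consecutive terms share a parameter. Repetitions are allowed, and $f$ need not be a walk. An {\em $f$-marking} of a walk $\tau=e_1\cdots e_k$ is an injective map $\iota:\{1,\dots,s\}\to\{1,\dots,k\}$ with $e_{\iota(t)}=f_t$ for all $t$. It need not be increasing. The positions in its image are {\em marked}.

\begin{Lemma}\label{lem:marking}
Given a formal ensemble, a list $f$ as above, and $\lambda\in\R$, there is a formal ensemble whose moments are
\begin{equation}\label{eq:marking}
M'(\tau)=M(\tau)+\lambda\sum_{\iota}L\Big(\prod_{h\notin\operatorname{im}\iota}p_{e_h}\Big),
\end{equation}
where $\iota$ runs over the $f$-markings of $\tau=e_1\cdots e_k$.
\end{Lemma}

\begin{proof}
For $t=1,\dots,s-1$, choose $l_t\in D(f_t)\cap D(f_{t+1})$ and add two new indeterminates $y_t,z_t$ to $Y_{l_t}$. Let $\chi(a,b):=1$ if $(a,b)\in\{(0,0),(1,1)\}$, and $\chi(a,b):=0$ otherwise. Extend each functional by
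$$
L'_l\Big(q\prod_{t:\,l_t=l}y_t^{a_t}z_t^{b_t}\Big):=L_l(q)\prod_{t:\,l_t=l}\chi(a_t,b_t),
$$
where $q$ involves only the old indeterminates. Put $g_t:=z_{t-1}y_t$ for $t=1,\dots,s$, with the conventions $z_0:=\lambda$ and $y_s:=1$. Then $g_t$ involves only parameters in $D(f_t)$, so the polynomials
$$p'_e:=p_e+\sum_{t:\,f_t=e}g_t$$
define a formal ensemble on $(G,D)$.

For $q$ in the old indeterminates,
$$
L'\big(q\,g_1^{d_1}\cdots g_s^{d_s}\big)=\lambda^{d_1}L(q)\prod_{t=1}^{s-1}\chi(d_t,d_{t+1}).
$$
This vanishes unless the $d_t$ are all $0$ or all $1$. Now expand $p'_{e_1}\cdots p'_{e_k}$. The term without any $g_t$ contributes $M(\tau)$, and the terms containing each $g_t$ exactly once correspond to the $f$-markings of $\tau$.
\end{proof}

\begin{Lemma}\label{lem:assign}
Every vector in $\R^\Lambda$ is the vector $(\kappa_{v,\alpha,k})$ of some formal ensemble.
\end{Lemma}

\begin{proof}
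Since $\kappa_{v,\alpha,1}=L(p_{v\alpha})$, constant weights give the required values for $k=1$. Treat the remaining triples $(v,\alpha,k)$ in order of nondecreasing $k$. Choose a linked walk $\tau$ of length $k$ from $v$ to $\alpha$, which is a path by~\eqref{eq:paths}, and apply Lemma~\ref{lem:marking} to the list of its edges.

The edges of a path are distinct and can be arranged into a walk in only one way. So $\tau$ is the only walk of length at most $k$ that has a marking, and it has exactly one. Among walks of length at most $k$, the only change in the moments, and hence in the cumulants, is that those of $\tau$ increase by $\lambda$. A suitable $\lambda$ gives $\kappa_{v,\alpha,k}$ its required value and preserves the values already assigned.
\end{proof}

\subsection{On persistent nodes}\label{ssec:persistent}
A {\em relation} of a formal ensemble is a family $\pi=(\pi_v)_{v\in V}$ of real polynomials in $w$, of degree at most $n^2$, such that $\sum_v\pi_vc_v=0$. We say that $\pi$ is {\em led by} $\alpha\in V_\alpha$ if $\pi_\alpha\ne0$ and $\ord\pi_\alpha\le\ord\pi_{\alpha'}$ for all $\alpha'\in V_\alpha$.

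\begin{Proposition}\label{prop:key}
Let $G$ be accessible and $D$ arbitrary. Let $\Delta$ be a polynomial in finitely many moments that is nonzero at some formal ensemble. Then there is a formal ensemble with $\Delta\neq0$ in which no relation is led by a persistent node.
\end{Proposition}

\begin{proof}
\head{Part 1: An extremal ensemble.} Let $\cN(\cE)$ be the space of relations of a formal ensemble $\cE$. Among those with $\Delta\ne0$, choose $\cE_0$ so that $d:=\dim\cN(\cE_0)$ is least. Denote its data by $L$ and $p_e$.

Let $\cN_K(\cE)\supseteq\cN(\cE)$ be the space of families $\pi$ of degree at most $n^2$ with $\sum_v\pi_vc_v\equiv0$ modulo $w^{K+1}$. It is the kernel of a finite matrix whose entries are affine in the moments of walks of length at most $K$. These finite-dimensional spaces decrease to $\cN(\cE)$. We can therefore fix $K\ge1$ such that $\cN_K(\cE_0)=\cN(\cE_0)$ and $\Delta$ involves only walks of length at most $K$.

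Call $\cE$ {\em extremal} if $\Delta\ne0$ at $\cE$ and $\dim\cN_K(\cE)\le d$. For such an ensemble, the minimality of $d$ gives $\cN(\cE)=\cN_K(\cE)$. Extremality depends only on the moments of walks of length at most $K$. Hence:
\begin{itemize}
\item[$(*)$] If $\cE$ is extremal and $\cE'$ has the same moments on all walks of length at most $K$, then $\cN(\cE')=\cN(\cE)$.
\end{itemize}
For $\eta\in\R^E$, let $\cE_\eta$ be obtained from $\cE_0$ by replacing each $p_e$ with $p_e+\eta_e$. Its moments are polynomials in $\eta$, and $\cE_0$ is extremal. So $\cE_\eta$ is extremal for all $\eta$ outside the zero set of a nonzero polynomial.

\head{Part 2: A list for each persistent node.} Let $\alpha\in P$. Choose a persistent edge $e$ entering $\alpha$, with a chain $e_0,\dots,e_q=e$ as in Definition~\ref{def:persistent}. If $e$ lies on a cycle, then $e\lto e$, and we take $q=0$. Let
$$
f=(f_1,\dots,f_s):=(\underbrace{e_0,\dots,e_0}_{K+1},e_1,\dots,e_q).
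$$
Then $s>K$ and $f_t\lto f_{t+1}$ for all $t<s$. Since $G$ is accessible and each $f_t$ precedes $f_{t+1}$, some walk from an input has an $f$-marking. Let $k$ be the least length of such a walk, and let $\beta_j$ be the first node of one of length $k$.

We claim that in any $f$-marking $\iota$, the last marked position carries the edge $e$. This is clear if $q=0$. Otherwise, $e$ lies on no cycle. If $\iota(t)>\iota(s)$ for some $t<s$, then $e$ precedes $f_t$, which precedes $e$, a contradiction. This proves the claim.

A walk of length $k$ from an input that has an $f$-marking ends at a marked position, since otherwise it could be shortened. By the claim, it ends at $\alpha$. Define
$$
F_\alpha(\eta):=\sum_{\tau}\sum_\iota L\Big(\prod_{h\notin\operatorname{im}\iota}(p_{\tau(h)}+\eta_{\tau(h)})\Big),
$$
where $\tau$ runs over the walks of length $k$ from $\beta_j$, $\iota$ runs over their $f$-markings, and $\tau(h)$ is the $h$th edge of $\tau$. Because $L(1)=1$, the homogeneous part of $F_\alpha$ of degree $k-s$ is a nonempty sum of monomials with positive coefficients. Thus $F_\alpha$ is a nonzero polynomial.

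\head{Part 3: Excluding the relations.} Choose $\eta$ so that $\cE_\eta$ is extremal and $F_\alpha(\eta)\ne0$ for all $\alpha\in P$. Suppose that a relation $\pi$ of $\cE_\eta$ is led by some $\alpha\in P$, and let $f,k,j$ be as in Part~2 for this node. Apply Lemma~\ref{lem:marking} to $\cE_\eta$ and $f$, with $\lambda=1$, and call the result $\cE'$. Since $s>K$, no moment of a walk of length at most $K$ changes. By $(*)$, $\pi$ is also a relation of $\cE'$. Writing $c$ and $c'$ for the rows of $\cE_\eta$ and $\cE'$, we get
\begin{equation}\label{eq:difference}
\sum_{\alpha'\in V_\alpha}\pi_{\alpha'}\,(c'_{\alpha'}-c_{\alpha'})=0 .
\end{equation}
By~\eqref{eq:marking} and Part~2, $c'_{\alpha'}-c_{\alpha'}$ is divisible by $w^{k+1}$ for $\alpha'\ne\alpha$, while the $j$th entry of $c'_\alpha-c_\alpha$ equals $F_\alpha(\eta)w^k$ modulo $w^{k+1}$. Since $\pi$ is led by $\alpha$, the coefficient of $w^{k+\ord\pi_\alpha}$ in the $j$th entry of the left side of~\eqref{eq:difference} is $F_\alpha(\eta)$ times the lowest nonzero coefficient of $\pi_\alpha$. This is not zero, a contradiction.
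\end{proof}

\subsection{Proof of sufficiency}\label{ssec:sufficiency}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Accessibility is necessary, and $n=|P|+|Q|$, so it suffices to prove~\eqref{eq:main}. By Propositions~\ref{prop:upper} and~\ref{prop:transfer}, we only need a formal ensemble of rank at least $|P|+\hat\rho$, where $\hat\rho:=\rho_Q(\hG,\varnothing)$.

By~\eqref{eq:hatrank} and Lemma~\ref{lem:assign}, some formal ensemble has $\rank_\R\hC=\hat\rho$. Let $\Delta$ be a minor of order $\hat\rho$ of the coefficient matrix of $\hC$ that is nonzero at this ensemble, with $\Delta:=1$ if $\hat\rho=0$. It is a polynomial in finitely many moments. Take the ensemble supplied by Proposition~\ref{prop:key}. It also has $\rank_\R\hC=\hat\rho$.

Let $\xi=(\xi_P,\xi_Q)\in\R^n$ satisfy $\xi^\top C=0$. By~\eqref{eq:closed},
$$
\big(\xi_P^\top+\xi_Q^\top\hC_P\big)c_P+\xi_Q^\top\hC_\beta=0 .
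$$
Let $\delta:=\det(\mathrm{Id}-\Gamma_Q)$, so that $\delta(0)=1$. By Cramer's rule, $\delta$ and the entries of $\delta\hC$ are polynomials of degree at most $n|Q|\le n^2$. Hence
$$
\pi_P:=\delta\,\big(\xi_P^\top+\xi_Q^\top\hC_P\big),\qquad\pi_Q:=0,\qquad\pi_{V_\beta}:=\delta\,\xi_Q^\top\hC_\beta
$$
is a relation. If $\pi_P$ were nonzero, this relation would be led by a persistent node. So $\pi_P=0$, and then $\pi_{V_\beta}=0$ as well. Since $\hC(0)=0$, evaluating $\pi_P$ at $w=0$ gives $\xi_P=0$. It follows that $\xi_Q^\top\hC=0$.

The left kernel of $C$ therefore has dimension at most $|Q|-\hat\rho$, and so $\rank C\ge|P|+\hat\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Formal ensembles do not involve the spaces $(\Sigma_l,\mu_l)$, so item~1 follows from Proposition~\ref{prop:transfer}. In item~2, the inequality $\rho(G,D)\le|P|+\rho_Q(G,D)$ is immediate. For the converse, apply Proposition~\ref{prop:key} to a minor of $C|_Q$ of order $\rho_Q(G,D)$ that is nonzero at some formal ensemble. In the resulting ensemble, a vector $\xi$ with $\xi^\top C=0$ is a constant relation, and it is led by every node in its support. Thus $\xi_P=0$, and $\rank C=|P|+\rank C|_Q=|P|+\rho_Q(G,D)$. Proposition~\ref{prop:transfer} concludes the proof.
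\end{proof}

\subsection{Proofs of the graph criteria}\label{ssec:criteria}
We use two classical results. By~\cite{Lin,SP}, a sparsity pattern admits a controllable constant pair if and only if it is accessible and $|N_{\rm in}(S)|\ge|S|$ for every set $S$ of state nodes. By~\cite{Lind}, in an acyclic digraph with independent indeterminate edge weights, the matrix of sums of path weights from one node set to another has rank equal to the largest number of node-disjoint paths between the two sets.

Below, $(\beta,k)$ denotes the column of the input $\beta$ in the $k$th block of a Kalman matrix.

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
In each criterion both sides imply accessibility, so we assume it when applying Theorem~\ref{thm:main}.

\head{Item 1.} The pattern is clearly gap-free. The head of a persistent edge lies outside the core. Conversely, a node outside the core is the end of arbitrarily long walks, so by~\eqref{eq:paths} it cannot be transient. Thus $Q$ is the set of state nodes of the core, and no walk leads from $P$ to $Q$.

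A walk in $\hG$ from an input to $\alpha\in Q$ yields a walk in $G$ with the same ends and length. So the entry of the Kalman matrix of $\hG$ in row $\alpha$ and column $(\beta,k)$ vanishes unless $\beta\in V_\beta$ and $G$ has a walk of length $k$ from $\beta$ to $\alpha$. If the rows $Q$ are independent, a nonzero term of a nonzero maximal minor gives the assignment in $\mathrm M$. Conversely, given such an assignment, each assigned triple $(\beta_j,\alpha,k)$ belongs to $\Lambda$. Weight $1$ on these lines and $0$ on the others makes the rows $Q$ distinct unit vectors. Theorem~\ref{thm:main} now applies.

\head{Item 2.} The longest linked suffix of a walk ending in $Q$ is its last edge, which shares no parameter with an earlier one. So $D$ is gap-free, and $\hG$ is obtained from $G$ by deleting the edges entering $P$ and declaring $P$ to be inputs. This graph is accessible, its set of state nodes is $Q$, and these nodes keep their in-neighbors. Apply Theorem~\ref{thm:main} and Lin's theorem.

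\head{Item 3.} Let $\tau=\tau_1\tau_2$ end at a transient node, with $\tau_2$ its longest linked suffix. No edge of $\tau_2$ is persistent, since otherwise the last one would be. Suppose that an edge $e'$ of $\tau_1$ and an edge $e$ of $\tau_2$ have a common endpoint $v\in R$. If $e$ enters $v$, then $\tau$ returns to $v$ through $e$, so $e$ lies on a cycle and is persistent. Thus $e$ leaves $v$. If $v$ lies on a cycle, the edge $e_0$ of that cycle entering $v$ satisfies $e_0\lto e_0\lto e$, and again $e$ is persistent. So $v$ lies on no cycle, and $\tau$ visits it only once. Then $e'$ comes immediately before $e$, which contradicts the maximality of $\tau_2$. Hence $D_R$ is gap-free.

If $G$ is layered, then $P=\varnothing$, and the linked walks are the paths whose interior nodes lie in $R$. In $\hG$, all walks from an input to $V_k$ have length $k$. Different layers therefore occupy different blocks of the Kalman matrix. By~\cite{Lind}, the rows $V_k$ are generically independent if and only if $\hG$ has $|V_k|$ node-disjoint paths from $V_\beta$ to $V_k$. Replacing the lines of such paths by linked walks gives paths in $G$ that have distinct ends and meet only in $R$. Conversely, given such paths in $G$, cut each at its interior nodes outside $R$ and replace the pieces by the corresponding lines. The resulting paths in $\hG$ are node-disjoint. Theorem~\ref{thm:main} completes the proof.
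\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:table}]
In the last row, consecutive edges always share a parameter, and item~1 of Corollary~\ref{cor:graph} applies.

In the other rows, suppose that $e'\lto e$. If the shared parameter belongs to an edge, then $e'=e$ lies on a cycle. If it belongs to a common head, then $e$ lies on a cycle. If it belongs to a common tail, then $e'$ lies on a cycle. In each case $e$ is persistent, so item~2 of Corollary~\ref{cor:graph} applies. The same cases identify the persistent edges. There are none in the first row. In the second row they are the edges on cycles. In the third row they are the edges leaving $V_{\rm cyc}$, each of which is preceded by a cycle edge with the same tail. Thus $P$ equals $\varnothing$, $V_{\rm cyc}$, and $N_{\rm out}(V_{\rm cyc})$, respectively.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Let $N$ be the number of state nodes of $H$. For each state node $h\notin I$, add to $H$ two inputs $\beta_h,\beta'_h$, state nodes $v_{h,1},\dots,v_{h,N}$ and $v'_{h,2},\dots,v'_{h,N}$, and the edges
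$$
\beta_hh,\quad\beta_hv_{h,1},\quad\beta'_hv_{h,1},\quad\text{and}\quad v_{h,k-1}v_{h,k},\quad v_{h,k-1}v'_{h,k}\quad\text{for }2\le k\le N.
$$
Call the result $G$, and let $R$ consist of the nodes $v_{h,k}$. Then $G$ is accessible and acyclic, so $P=\varnothing$. The lines of $\hG$ that end in $H$ are the edges of $H$ and the edges $\beta_hh$. By Theorem~\ref{thm:main}, we must decide whether the rows $Q$ of the Kalman matrix of $\hG$ can be made independent. Call a column {\em old} if it belongs to an input of $H$. Call the columns $(\beta_h,k),(\beta'_h,k)$ and the rows $v_{h,k},v'_{h,k}$ {\em late} if $2\le k\le N$.

The rows $I$ are supported on old and late columns, and the late rows on late columns. There are as many late rows as late columns. If all these rows are independent, the rows $I$ must therefore have rank $|I|$ on the old columns. This means that $I$ is structurally target controllable in $H$.

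Conversely, choose weights on $H$ that make the rows $I$ of its Kalman matrix independent. Put weight $1$ on the edges $\beta_hh$ and $\beta'_hv_{h,1}$ and on the lines $(\beta_h,v_{h,k},k)$ and $(\beta'_h,v'_{h,k},k)$ for $k\ge2$. Put weight $0$ on the remaining lines. Consider a vanishing linear combination of the rows $Q$. The columns $(\beta_h,1)$ and $(\beta'_h,1)$ show that the coefficients of $h$ and $v_{h,1}$ are zero. The old columns then show the same for $I$, and the late columns for the late rows.
\end{proof}

\section{Conclusions}\label{sec:concl}
For gap-free dependence on independent parameters with at least $n$ support points each, Theorem~\ref{thm:main} identifies structural averaged controllability with accessibility and target controllability of the delay graph. It contains the characterizations of~\cite{CG,NCG}, and shows that they need neither a continuum of systems nor a parameter common to the whole network. Two questions remain. One is a structural description of the transient rows for patterns with gaps, where Theorem~\ref{thm:general} gives only a reduction and an algebraic test. The other is the least number of support points that a given pattern requires.

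\end{document}
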